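# Resilience of Locally Routed Network Flows: When and by How Much More Capacity Hurts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study network flows in which each node splits its inflow using only the capacities of its outgoing links, and overloaded links fail permanently. Yazıcıoğlu, Roozbehani, and Dahleh showed that extra capacity can collapse an acyclic network of this kind when the routing is capacity-monotone. We determine when a different routing policy can prevent such a collapse. The only obstruction is a pair of links that we call a fork. Without forks, an explicit priority policy transfers every feasible inflow. With a fork, added capacity can lower the throughput by a factor arbitrarily close to $3/2$, and this constant is sharp. The latter result holds for every local policy on acyclic networks and, on networks with cycles, for every proper policy, i.e., one that avoids failed links while an operational link remains. We also bound the worst-case loss on acyclic networks with $n$ nodes. Under a proper policy, added capacity lowers the resilience by at most $n^2/2$ times the total inflow. Conversely, there are sparse acyclic networks on which, for every local policy and suitable capacities, opening one link lowers the resilience from $\Omega(n^2/\log^2 n)$ times the inflow to zero.

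## I. Introduction

Infrastructure networks are often operated through decisions that rely on local information, and such decisions can turn a small change into a cascade of failures (e.g., [1], [2]). The change need not be a loss of capacity. Yazıcıoğlu, Roozbehani, and Dahleh [3] proved that *increasing* the capacities of an acyclic network can cause a systemic failure if the routing is capacity-monotone at a node with several out-neighbors, not all of them destinations. They also proved that this never happens in acyclic networks with no such branching node. In related continuous-time models, such failures can be averted by speed limits [4] or by congestion that propagates upstream [5]. There is also a large literature on the topologies that exclude Braess' paradox in selfish routing (e.g., [6], [7], [8]), on the severity of that paradox (e.g., [9]), and on the topologies that admit perfectly resilient local forwarding of packets (e.g., [10]). These works concern other dynamics. To our knowledge, [3] is still the strongest result on the effect of added capacity in its model.

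In this paper, we work in the model of [3] and drop the assumption of capacity-monotonicity. We characterize the networks on which some local policy makes added capacity harmless. The characterization covers all policies on acyclic networks, and all proper policies on networks with cycles. Our results imply the main theorem of [3] (Theorem 4.2 there). We then quantify the loss, which [3] does not do: the capacities used in its proof have zero resilience even before they are increased. For acyclic networks with $n$ nodes, we show that the worst-case loss of resilience per unit of inflow is $n^2$ up to a factor $O(\log^2 n)$, even when the best proper policy is chosen for each network.

The rest of the paper is arranged as follows. Section II fixes the notation, and Section III describes the model. Section IV states and proves the results. Section V closes with some open problems.

## II. Preliminaries

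### A. Notation

For a finite set $A$, $\mathbb R_+^A$ is the set of nonnegative vectors indexed by $A$. Inequalities between vectors are entrywise. For $x\in\mathbb R_+^A$ and $S\subseteq A$, we write $x_S$ for the restriction of $x$ to $S$, $x(S)=\sum_{a\in S}x_a$, and $|x|=x(A)$. Times are integers, and time intervals contain only integers.

### B. Graph basics

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed multi-graph without loops or isolated nodes. The links entering and leaving a node $v$ form the sets $\mathcal E_v^-$ and $\mathcal E_v^+$. The links from $\mathcal U\subseteq\mathcal V$ to its complement form $\mathcal E_{\mathcal U}^+$. An *origin* has no incoming links, and a *destination* has no outgoing links. A *route* is a path from an origin to a destination that repeats no node. The length of a path is its number of links.

## III. System Model

We first recall the model of [3], and then define the properties to be studied.

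**Definition** (*Flow Network*): A flow network is a directed multi-graph in which every node has a path to a destination.

Merging the destinations does not affect the dynamics below, so we assume that there is a single destination $d$.

**Definition** (*Local Routing Policy*): A local routing policy $\mathcal R$ assigns to each node $v\ne d$, outgoing capacities $c\in\mathbb R_+^{\mathcal E_v^+}$, and inflow $\mu\ge0$ a vector $\mathcal R^v(c,\mu)\in\mathbb R_+^{\mathcal E_v^+}$ such that

$$|\mathcal R^v(c,\mu)|=\mu,\qquad \mu\le|c|\ \Rightarrow\ \mathcal R^v(c,\mu)\le c.\tag{1}$$

The policy is *proper* if $\mathcal R^v_e(c,\mu)=0$ whenever $c_e=0$ and $c\neq\mathbf 0$.

By (1), properness restricts a policy only when $\mu>|c|$. It is built into the models of [2], [4], and the proportional policy $\mathcal R_e^v(c,\mu)=\mu c_e/|c|$ is proper. No continuity or monotonicity is assumed.

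**Definition** (*Locally Routed Network Flow*): Let $C\in\mathbb R_+^{\mathcal E}$, and let $\lambda\ne\mathbf 0$ be a nonnegative external inflow supported on the origins. The system $(\mathcal G,C,\mathcal R,\lambda)$ starts from $C(0)=C$ and $f(0)=\mathbf 0$. The inflow to $v$ is $\mu_v(t)=\lambda_v+\sum_{e\in\mathcal E_v^-}f_e(t)$. A node $v\neq d$ is *dead* at time $t$ if $C_{\mathcal E_v^+}(t)=\mathbf 0$, and *overloaded* if $\mu_v(t)>|C_{\mathcal E_v^+}(t)|$. For $e=(v,w)$, we set $C_e(t+1)=f_e(t+1)=0$ if

$$\mathcal R^v_e\big(C_{\mathcal E_v^+}(t),\mu_v(t)\big)>C_e(t),\tag{2}$$

or if

$$f_e(t)>0\ \text{ and } w \text{ is dead at time } t.\tag{3}$$

Otherwise, $C_e(t+1)=C_e(t)$, and $f_e(t+1)$ is the left side of (2). A link is *operational* while its capacity is positive, and it *fails* when its capacity drops to zero.

**Definition** (*Transferring Network Flow*): Let $\mathcal F(C,\lambda)$ be the set of vectors $\mathbf 0\le f\le C$ with $\lambda_v+f(\mathcal E_v^-)=f(\mathcal E_v^+)$ for all $v\ne d$. The system is transferring if its state converges to some $(C^*,f^*)$ with $f^*\in\mathcal F(C^*,\lambda)$. It is *safely transferring* if, in addition, $C^*=C$.

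**Definition** (*Resilience*): For given $\mathcal G,\mathcal R,\lambda$, the resilience $\rho(C)$ is the infimum of $|\delta|$ over all $\mathbf 0\le\delta\le C$ for which $(\mathcal G,C-\delta,\mathcal R,\lambda)$ is non-transferring.

By the max-flow min-cut theorem, $\mathcal F(C,\lambda)\neq\emptyset$ if and only if $C(\mathcal E^+_{\mathcal U})\ge\lambda(\mathcal U)$ for all $\mathcal U\subseteq\mathcal V\setminus\{d\}$. Hence

$$\rho(C)\le\kappa(C):=\max\Big\{0,\ \min_{\mathcal U\not\ni d,\ \lambda(\mathcal U)>0}\big(C(\mathcal E_{\mathcal U}^+)-\lambda(\mathcal U)\big)\Big\}.\tag{4}$$

**Definition** (*Immune Policy*): A policy $\mathcal R$ is immune on $\mathcal G$ if, whenever $(\mathcal G,C,\mathcal R,\lambda)$ is transferring, so is $(\mathcal G,\tilde C,\mathcal R,\lambda)$ for every $\tilde C\ge C$.

## IV. Main Results

This section establishes the following:

1. A network admits an immune proper policy if and only if it has no fork. For acyclic networks, the same holds without the word "proper" (Theorems 4.3 and 4.4).
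2. On acyclic networks with $n$ nodes, added capacity lowers the resilience of a proper policy by at most $n^2|\lambda|/2$. On some of these networks, no policy avoids a loss of order $n^2|\lambda|/\log^2n$ (Theorems 4.5 and 4.7).

We begin with two lemmas. The first is essentially [3, Lemma 4.1], and part (b) of the second is an analogue of [2, Proposition 2].

**Lemma 4.1.** *Let $g\in\mathcal F(C,\lambda)$ have acyclic support. Then $(\mathcal G,g,\mathcal R,\lambda')$ is safely transferring for every policy $\mathcal R$ and every $\lambda'\le\lambda$.*

*Proof.* Since $f(t)\le g$, we have $\mu_v(t)\le g(\mathcal E_v^+)$ for all $v\ne d$. Moreover, the head of any link in the support of $g$ is either $d$ or has an outgoing link in that support. By induction on $t$, neither (2) nor (3) ever holds. The support is acyclic, so the flows become constant in finite time, and they are then balanced by (1). ∎

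**Lemma 4.2.** *Let $\mathcal G$ be acyclic, and let $\ell_v$ be the number of distinct lengths of paths from the origins to $v$, with $\ell_v=1$ for an origin.*

*(a) For every policy, $\mu_v(t)\le\ell_v|\lambda|$ at all times.*

*(b) The state is eventually constant. Suppose that every overloaded node in the final state is dead, which is always the case for a proper policy. Then the system is transferring unless an origin with positive inflow is dead.*

*Proof.* (a) Flow is never created inside the network, and it advances one link per step. Thus the flow at $v$ at time $t$ was injected at one of at most $\ell_v$ times, each of which contributes at most $|\lambda|$.

(b) The capacities change finitely often, after which the flows settle in topological order. In the final state, no link carries flow into a dead node, by (3), and every node other than $d$ that is not overloaded forwards its whole inflow. So the balance can be violated only at a dead origin. Under a proper policy, an overloaded node that is not dead makes an operational link fail, which cannot happen in the final state. ∎

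### A. Cascading Failures Induced by More Capacity at a Fork

**Definition** (*Fork*): For links $e=(v,w)$ and $e'=(v,w')$ with a common tail, write $e\preceq e'$ if every route through $e$ visits $w'$ after $v$. The two links form a fork if neither $e\preceq e'$ nor $e'\preceq e$.

Thus $e\preceq e'$ means that $e'$ is a shortcut for every route through $e$. At a fork, the better link depends on capacities that $v$ cannot observe.

**Theorem 4.3.** *Let $\mathcal G$ be a flow network with a fork. Let $\mathcal R$ be any local routing policy, assumed proper if $\mathcal G$ has a cycle. For every $\theta\in[1,3/2)$, there exist an inflow $\lambda$ and capacities $C\le\tilde C$ such that $(\mathcal G,C,\mathcal R,s\lambda)$ is safely transferring for all $0<s\le\theta$, while $(\mathcal G,\tilde C,\mathcal R,\lambda)$ is non-transferring.*

*Proof.* Let $e_1=(v,w_1)$ and $e_2=(v,w_2)$ form a fork. Let $c$ equal $2$ on these links and $0$ on the rest of $\mathcal E_v^+$. By (1), we may label the links so that $\mathcal R^v_{e_1}(c,1)\ge1/2$.

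Choose a route $\pi$ through $e_2$ that does not visit $w_1$ after $v$, and a route $\pi'$ through $e_1$ that does not visit $w_2$ after $v$. Let $z$ be the first node of $\pi'$ after $v$ that lies on $\pi$, and let $A$ be the part of $\pi'$ from $v$ to $z$. Note that $z\notin\{v,w_2\}$.

Let $\lambda$ be a unit inflow at the origin of $\pi$. Set $\tilde C=2$ on $\pi\cup A$ and $\tilde C=0$ elsewhere, with the exceptions listed below. In both cases, $\tilde C_{\mathcal E_v^+}=c$.

1) Suppose that $z$ comes after $w_2$ on $\pi$. Then $w_1$ is an interior node of $A$. Give capacity $\theta/3$ to the link of $A$ leaving $w_1$, and $2\theta/3$ to the link of $\pi$ leaving $w_2$. Let $C$ be the flow of value $\theta$ that saturates these two links.

Both capacities are less than $1$, so every feasible unit flow uses all links of $\pi\cup A$. If $(\mathcal G,\tilde C,\mathcal R,\lambda)$ were transferring, no link could therefore fail. From some time on, $v$ would receive $1$ and send at least $1/2>\theta/3$ to $w_1$. The limit would not be balanced at $w_1$, a contradiction.

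2) Suppose that $z$ comes before $v$ on $\pi$. Then $\mathcal G$ has a cycle, so $\mathcal R$ is proper. Give capacity $\theta$ to the link of $\pi$ leaving $z$, and let $C$ be the flow of value $\theta$ along $\pi$.

If $(\mathcal G,\tilde C,\mathcal R,\lambda)$ were transferring, no link of $\pi$ could fail, since $\pi$ is the only operational route. The first positive inflow to $v$ equals $1$, and at least half of it enters $A$. The links of $A$ have carried no earlier flow, so this amount reaches $z$. At that time, $z$ also receives $1$ along $\pi$, so its inflow is at least $3/2>\theta$. By properness, the link of $\pi$ leaving $z$ fails, a contradiction.

In both cases, $C\in\mathcal F(\tilde C,\theta\lambda)$ has acyclic support, and Lemma 4.1 completes the proof. ∎

**Remark:** Move from $C$ to $\tilde C$ in finitely many steps, each raising one capacity by at most $\varepsilon$. Some step turns a transferring system into a non-transferring one. Hence an arbitrarily small increase on a single link can cause a collapse.

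**Remark:** The constant $3/2$ is sharp. Consider an origin joined to $d$ by two internally disjoint paths of length two. Let the origin use the feasible split closest to the equal one, and route proportionally when overloaded. Scale the inflow to $1$, and suppose that the bottleneck capacities $b_1\le b_2$ of the paths satisfy $b_1+b_2\ge3/2$. If $b_2\ge1$, the second path never fails, and the system is transferring by Lemma 4.2(b). If $b_2<1$, then $b_1>1/2$, and the equal split is safe.

### B. Avoiding Cascading Failures via Priority Routing

The relation $\preceq$ is reflexive and transitive on $\mathcal E_v^+$. To see transitivity, let $e\preceq e'\preceq e''$. In any route through $e$, replace the part from $v$ to the head of $e'$ by $e'$. The new route visits the head of $e''$ after $v$, and hence so does the original route.

If there is no fork, we can therefore list each $\mathcal E_v^+$ as $e_1,e_2,\dots$ so that $e_j\preceq e_i$ whenever $i<j$.

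**Definition** (*Priority Routing*): For such a listing, the priority policy $\mathcal P$ is given, for $\mu\le|c|$, by

$$\mathcal P^v_{e_i}(c,\mu)=\min\Big\{c_{e_i},\ \max\Big\{0,\ \mu-\sum_{j<i}c_{e_j}\Big\}\Big\}.\tag{5}$$

It is proportional for $\mu>|c|>0$, and any split of $\mu$ for $c=\mathbf 0$. In particular, it is proper.

**Theorem 4.4.** *Let $\mathcal G$ be a flow network with no fork.*

*(a) The system $(\mathcal G,C,\mathcal P,\lambda)$ is safely transferring whenever $\mathcal F(C,\lambda)\ne\emptyset$. Hence $\mathcal P$ is immune, and it attains the largest possible resilience $\rho(C)=\kappa(C)$.*

*(b) Let $\mathcal G$ be acyclic, and let $\mathcal R$ be any immune policy. If $c$ is strictly positive and $|c|-\min_ec_e<\mu\le|c|$, then $\mathcal R^v(c,\mu)$ and $\mathcal P^v(c,\mu)$ send the same total flow to each out-neighbor of $v$.*

*Proof.* (a) Among the flows $g\in\mathcal F(C,\lambda)$ that minimize $|g|$, choose one that minimizes $\sum_e i(e)g_e$, where $i(e)$ is the position of $e$ in its list. Such a flow exists by compactness. Its support is acyclic, since removing a circulation would decrease $|g|$. We claim that

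$$g_{\mathcal E_v^+}=\mathcal P^v\big(C_{\mathcal E_v^+},\ \lambda_v+g(\mathcal E_v^-)\big),\quad\forall v\ne d.\tag{6}$$

Otherwise, some $v$ has links $e_i,e_j$ with $i<j$, $g_{e_i}<C_{e_i}$, and $g_{e_j}>0$. Extending $e_j$ forward and backward within the support of $g$ gives a route. Since $e_j\preceq e_i$, this route visits the head of $e_i$ after $v$. Move a small amount of flow onto $e_i$ from the part of the route between these two nodes. If that part has at least two links, $|g|$ decreases. If it is just $e_j$, then $|g|$ is unchanged and the second objective decreases. Either outcome is a contradiction, which proves (6).

Next, we show by induction that $C(t)=C$ and $f(t)\le g$. If this holds at time $t$, no node is overloaded, and no link with positive flow has a dead head. Thus no link fails. The right side of (5) is nondecreasing in $\mu$, so (6) gives $f(t+1)\le g$.

The same monotonicity, together with $f(0)=\mathbf 0$, gives $f(t)\le f(t+1)$ for all $t$. Hence $f(t)$ converges, and its limit is balanced by (1). The remaining assertions follow from the max-flow min-cut theorem.

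(b) Let $\pi$ be a route through the last link in the list of $v$. It visits all out-neighbors of $v$, say in the order $w_1,\dots,w_k$. By acyclicity, the links to $w_j$ are listed before the links to $w_i$ whenever $i<j$.

Let $X_j$ and $Y_j$ be the totals sent to $\{w_1,\dots,w_j\}$ by $\mathcal R^v(c,\mu)$ and $\mathcal P^v(c,\mu)$. The priority split saturates all links but the last, and it sends positive flow on the last. Hence $X_j\ge Y_j>0$ and $X_k=Y_k$.

Suppose that $X_j>Y_j$ for some $j<k$. Inject $\mu$ at the origin of $\pi$. Let $\tilde C$ equal $c$ on $\mathcal E_v^+$, $Y_j$ on the link of $\pi$ leaving $w_j$, $\mu$ on the remaining links of $\pi$, and $0$ elsewhere. The priority split extends to a feasible balanced flow. By Lemma 4.1 and immunity, the system with capacities $\tilde C$ is transferring under $\mathcal R$.

Since $\mu>|c|-\min_ec_e$, every feasible balanced flow uses all of $\mathcal E_v^+$, and hence all of $\pi$. So no link fails, and $v$ eventually applies $\mathcal R^v(c,\mu)$. The limit flow then carries $X_j$ on a link of capacity $Y_j$, a contradiction. ∎

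**Remark:** Theorems 4.3 and 4.4 imply [3, Theorem 4.2]. That result states that a policy on an acyclic network is not immune if it is *capacity-monotone* at a node $v$ with at least two out-neighbors. This means that, for positive inflow, raising some capacities in $\mathcal E_v^+$ strictly lowers the flow on each unchanged operational link. If there is a fork, Theorem 4.3 applies. Otherwise, take unit capacities on $\mathcal E_v^+$ and $\mu=|\mathcal E_v^+|$, and raise the last capacity by $1/2$. The priority policy still saturates the links to $w_k$, whereas a capacity-monotone policy does not. So part (b) applies.

**Remark:** An acyclic network has no fork if and only if it is a spanning tree directed toward $d$ together with non-crossing shortcuts. Here, each link must join a node to a later node on its tree path. Two links $(u,u')$ and $(v,v')$ *cross* if $u,v,u',v'$ are distinct and occur in this order on a tree path.

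Indeed, if there is no fork, the last links of the lists form a tree whose path from any node visits all of that node's out-neighbors. A crossing would give a route through the last link of $u$ that avoids $u'$. Conversely, let $w$ precede $w'$ on the tree path of $v$, both being out-neighbors of $v$. A path from $w$ can skip $w'$ only by a link that crosses $(v,w')$, so $(v,w)\preceq(v,w')$.

Together with [3, Theorem 4.3], this divides the acyclic networks into three classes. On trees, possibly with parallel links, every policy is immune. On the other trees with non-crossing shortcuts, some policies are immune and some are not. On all remaining acyclic networks, no policy is immune.

### C. Worst-Case Loss of Resilience

We first bound the damage that added capacity can cause.

**Theorem 4.5.** *Let $\mathcal G$ be an acyclic flow network with $n$ nodes, let $\mathcal R$ be proper, and let $K=\sum_{v\ne d}\ell_v$. Then $K\le n^2/2$ and, for all $C\le\tilde C$,*

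$$\rho(\tilde C)\ge\rho(C)-K|\lambda|.$$

*Furthermore, if there is one origin, $(\mathcal G,C,\mathcal R,\theta\lambda)$ is transferring, and $(\mathcal G,\tilde C,\mathcal R,\lambda)$ is non-transferring, then $\theta\le K$.*

*Proof.* The $i$-th node in a topological order has $\ell_v\le\max\{1,i-1\}$, so $K\le n^2/2$.

Let $(\mathcal G,\hat C,\mathcal R,\lambda)$ be non-transferring, and let $\mathcal U$ be the set of nodes that are eventually dead. By Lemma 4.2(b), $\lambda(\mathcal U)>0$. For $v\in\mathcal U$, let $S_v$ consist of the initially operational links in $\mathcal E_v^+\cap\mathcal E_{\mathcal U}^+$. All these links fail, and they fail by (2), since their heads never die. At the step when the first of them fails, (1) and Lemma 4.2(a) give $\hat C(S_v)<\mu_v(t)\le\ell_v|\lambda|$. Summing over $v$,

$$\hat C(\mathcal E_{\mathcal U}^+)\le K|\lambda|.\tag{7}$$

Taking $\hat C=\tilde C-\delta$ gives $|\delta|\ge\tilde C(\mathcal E^+_{\mathcal U})-K|\lambda|\ge\kappa(C)-K|\lambda|$, and the first claim follows from (4). Taking $\hat C=\tilde C$ gives $\theta|\lambda|\le C(\mathcal E_{\mathcal U}^+)\le K|\lambda|$, which is the second claim. ∎

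Our last result shows that no local policy can improve this bound by more than a factor $O(\log^2n)$. The construction uses link failures to compress a constant inflow into short, tall pulses, which then destroy many links of large capacity. It repeatedly delays the first half of a pulse onto the second half, as in binary pulse compression for microwaves [11]. An arbitrary policy is forced to carry out this operation by a halving argument of the kind familiar from online learning [12].

The following components will be used in an acyclic network with $n_0$ nodes and $|\lambda|=1$. By Lemma 4.2(a), all inflows are at most $n_0$.

- A *wide* link has capacity $M=n_0^3$. A node with an operational wide outgoing link is not overloaded. By backward induction, no link fails on a wide path whose last node never dies.
- A *fuse* of *rating* $c$ is a node with exactly one outgoing link in $\mathcal G$, of capacity $c$. It forwards its inflow until that inflow first exceeds $c$, and then it dies.
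- A *switch* has an *entry* whose only outgoing links are wide links to two *twins*. Each twin has a link to a *side exit* and a link to a *main exit*. To *set* the switch, we name one twin the side twin and the other the main twin. Each twin gets a wide link to the exit of the same name, and capacity zero on its other link. The entry has capacities $(M,M)$ in both settings, so its split of a given inflow does not depend on the setting.
- An *$r$-block* consists of $r$ switches, the main exit of each being the entry of the next. Their side exits $q_1,\dots,q_r$ lie on a wide path with two links between consecutive $q_i$, and $q_r$ is a fuse. The side exit of the block is the head of the link leaving $q_r$. The main exit of the block is that of its last switch.

An $r$-block has $O(r)$ nodes and fewer than $8r$ links. All paths from its entry to a given internal node have the same length. Flow reaches the fuse and the main exit in $2r$ steps, and the side exit in $2r+1$ steps. We call the flow that is at the entry at time $t$ *cohort $t$*. A cohort is *intact* if all of it reaches the exits. Blocks are *in series* if the main exit of each is the entry of the next.

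**Lemma 4.6.** *Consider an $r$-block of rating $c>0$ whose exits never die and whose entry receives $s(t)$ at time $t$. Let $T$ be a finite set of times, and let $\eta\ge2^{-r}\sum_{t\in T}s(t)$. For every policy, the switches can be set, using only the values of $s$ on $T$, so that the following hold.*

*(i) If $t\in T$ and $s(t')\le c$ for all $t'\le t$, then at least $s(t)-\eta$ of cohort $t$ reaches the side exit.*

*(ii) If $s(t')>c+\eta$ for some $t'\in T$, then every intact cohort $t\ge t'$ goes entirely to the main exit.*

*(iii) At most $16r$ cohorts are not intact.*

*Proof.* First let the fuse have rating $M$, so that no link fails. Set the switches in order. At each one, choose as the side twin a twin that receives at least half of the total flow of the cohorts in $T$ arriving there. Then at most $\eta$ of these cohorts, in total, reaches the main exit. The amount $a(t)\le s(t)$ of cohort $t$ that reaches the fuse therefore satisfies

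$$a(t)\ge s(t)-\eta,\quad\forall t\in T.\tag{8}$$

Now restore the rating $c$, and let $\tau\le\infty$ be the first time with $a(\tau)>c$. The two systems agree until cohort $\tau$ reaches the fuse. Hence the fuse forwards $a(t)$ for $t<\tau$, and nothing of any cohort $t\ge\tau$. The hypothesis of (i) gives $t<\tau$, and that of (ii) gives $\tau\le t'$ by (8). Both conclusions follow.

For (iii), a node that is not dead assigns no flow to a link of capacity zero, because it is either the fuse or has an operational wide link. So flow is lost in only two ways. It may be assigned to a link that fails at that step. Or it may arrive at a dead node, in which case the link it arrived on fails by (3). Each link fails at most once, and so accounts for at most two cohorts. ∎

**Theorem 4.7.** *There is a constant $a>0$ such that, for every sufficiently large $n$, some acyclic flow network $\mathcal G$ with one origin, at most $n$ nodes, and $O(n)$ links has the following property. For every local routing policy $\mathcal R$ and the inflow $\lambda=1$, there exist $C\le\tilde C$, differing on a single link, such that*

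$$\rho(C)\ge a\,n^2/\log^2n$$

*and $(\mathcal G,\tilde C,\mathcal R,\lambda)$ is non-transferring. Moreover, some $C'\le C$ safely transfers every inflow up to $a\,n^2/\log^2n$.*

*Proof.* Fix an integer $J\ge30$, and put

$$r=6J,\quad P=2^J,\quad N=PrJ,\quad H=2^J/5,$$

$$L_j=64rJ\,2^{J-j}\ \ (0\le j\le J),\quad \gamma=\frac1{8P(J+2)},\quad\eta=2^{J-r}PL_0.$$

Since $6144J^2(J+2)<2^J$, we have

$$2^{-r}\le\eta,\qquad 2^{J+1}\eta<\gamma.\tag{9}$$

*1) The network.* The topology consists of the following parts, where $z$ is a distinguished node. It does not depend on $\mathcal R$.

- *Supply.* The origin is the entry of a switch with main exit $z$ and side exit $\sigma$.
- *Clock.* A wide path of length $L_0$, the *clock line*, ends at the entry of $P$ $r$-blocks in series, with fuses $y_1,\dots,y_P$. Their side exits and the last main exit are all $z$.
- *Signal line.* This is a wide path of length $L_0-L_J$ that ends at the entry of stage $0$ below.
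- *Taps.* These are switches. Clock tap $i$, for $1\le i<P$, has side exit $y_i$, and its main exit is the first node of the clock line. Signal tap $(i,j)$, for $1\le i\le P$ and $0\le j\le J$, has side exit $y_i$. Its main exit is the node of the signal line at distance $L_0-L_j$ from the end.
- *Links from $\sigma$.* There is one to the entry of each tap, one to the first node of the clock line, and one to the last node of the signal line.
- *Stages $j=0,\dots,J-1$.* Stage $j$ has $2P$ $r$-blocks in series, whose last main exit is $z$. It also has a wide *output line*, which begins at the side exit of its first block and ends at the entry of stage $j+1$ (at $z$ if $j=J-1$). Put $D=4Pr+2$. The side exit of block $k$ lies on this line, at distance $D-2rk-1$ from the end if $k$ is even, and $D-2rk-1+L_{j+1}$ if $k$ is odd. Thus, crossing the stage takes $D$ steps through an even fuse, and $D+L_{j+1}$ steps through an odd fuse.
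- *Targets.* The node $z$ is the entry of $N$ $1$-blocks in series, each with side exit $d$. The last main exit is one more fuse, whose link goes to $d$. These $N+1$ fuses, the *targets*, have rating $H/3$.

The network is acyclic and has one origin. It has $n_0=\Theta(PrJ+L_0)=\Theta(2^JJ^2)$ nodes and $O(n_0)$ links. Every route passes through $z$ and one target.

We now fix $\mathcal R$ and choose the remaining capacities, which define $\tilde C$. In parts 2–4, we treat $z$ as a destination. The actual system behaves identically upstream of $z$ for as long as $z$ is not dead. Whatever the settings and ratings, the lines and the entries and exits of the blocks upstream of $z$ have wide paths to $z$, so they never die. Hence the choices made in a stage do not affect the signal that enters it.

*2) The taps.* Set the first switch so that $\sigma$ receives a constant $x\in[1/2,1]$ from time $2$ on. Give capacity $x-1/4$ to the link from $\sigma$ to the signal line, and $2\gamma$ to each of the other $P(J+2)$ links of $\sigma$. These capacities sum to $x$, so (1) forces $\sigma$ to saturate them.

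Each tap thus receives the constant $2\gamma$ from time $3$ on. Set it so that its side twin receives some $\alpha\in[\gamma,2\gamma]$. Its exits then receive $\alpha$ and $2\gamma-\alpha$ from time $5$ on. Suppose that its side exit is first dead at time $\tau\ge5$. By (3), the side twin is dead at time $\tau+1$, and the link into that twin has capacity zero at time $\tau+2$. Consequently, the flow at the main exit rises by $\alpha$ exactly at time $\tau+4$, and it stays constant afterwards.

*3) The clock.* Let $\alpha_i$ be the side flow of clock tap $i$, and let $\beta_i$ be the total side flow of all taps attached to $y_i$. Define

$$h_0=0,\qquad h_1=2\gamma+\sum_{i<P}(2\gamma-\alpha_i),\qquad h_{i+1}=h_i+\alpha_i\quad(1\le i<P).$$

Then $h_{i-1}+\gamma\le h_i\le1$. Give $y_i$ the rating $\beta_i+h_{i-1}$, and set its block as in Lemma 4.6 for a single cohort of size $h_i$. Let $\tau_i\le\infty$ be the first time at which $y_i$ is dead, and let $m_i=\min_{k\ge i}\tau_k$.

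The taps alone cannot overload a fuse, so $m_1>L_0$. Up to time $m_i$, only clock taps with index less than $i$ can have raised their output, so the inflow to the clock line is at most $h_i$. Hence, up to time $m_i+L_0$, any $y_k$ with $k>i$ receives at most $\beta_k+h_i$, which is within its rating. Therefore

$$m_{i+1}\ge m_i+L_0,\quad 1\le i<P.\tag{10}$$

We claim that all $\tau_i$ are finite. Otherwise, let $i$ be the least index with $\tau_i=\infty$. If $i<P$, then $m_i=m_{i+1}$, and (10) gives $m_i=\infty$. If $i=P$, then $m_i=\infty$ by definition. So the clock line eventually carries exactly $h_i$.

The fuses of the first $i-1$ blocks are eventually dead. By the count in the proof of Lemma 4.6(iii), only finitely many cohorts lose flow in those blocks. Late cohorts therefore reach block $i$ with size $h_i$. No link of that block ever fails, so (8) and (9) show that $y_i$ receives at least $\beta_i+(1-2^{-r})h_i>\beta_i+h_{i-1}$. This is a contradiction.

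It follows from (10) that $\tau_i=m_i$. The times $t_i=\tau_i+4+L_0$ thus satisfy $t_{i+1}\ge t_i+L_0$. Let $s_0(t)$ be the inflow to stage $0$, extended by zero to negative times. By part 2, $s_0$ is nondecreasing, $s_0\le1$, and $s_0(t)\ge1/4$ for $t\ge3$. Furthermore, $s_0(t)-s_0(t-1)\ge\gamma$ at each *marked* time $t=t_i-L_j$, where $1\le i\le P$ and $0\le j\le J$.

*4) Compression.* For $j\ge1$, let $s_j(t)$ be the flow delivered by the output line of stage $j-1$ at time $t+jD$. Define

$$W_j=\bigcup_{i=1}^P[t_i-L_j,\,t_i),\qquad U_0=s_0,\qquad U_{j+1}(t)=U_j(t)+U_j(t-L_{j+1}).$$

The intervals that form $W_j$ are disjoint. If $t\in W_{j+1}$, then $t$ and $t-L_{j+1}$ lie in the second and the first half, respectively, of one of these intervals. By induction, $U_j$ is nondecreasing, is at most $2^j$, is at least $2^j/4$ on $W_j$, and jumps by at least $\gamma$ at every marked time.

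Let $\varepsilon_j=(2^{j+1}-2)\eta$, so that $\varepsilon_j+\eta<\gamma$ by (9). We choose the capacities stage by stage so that

$$\begin{aligned}&s_j(t)\le U_j(t)&&\text{for all }t,\\ &s_j(t)\ge U_j(t)-\varepsilon_j&&\text{for all but at most }32Prj\text{ times }t\in W_j.\end{aligned}\tag{11}$$

This holds for $j=0$. Suppose that it holds for some $j<J$. Cut each interval of $W_j$ into halves, and list the halves in time order as $I_1,\dots,I_{2P}$. Each of them begins at a marked time. Give block $k$ of stage $j$ the rating $c_k=U_j(\max I_k)$.

Throughout the stage, we index the cohorts by the argument of $s_j$. Set the blocks in order using Lemma 4.6 with $T=W_j$. Our value of $\eta$ is admissible, because $W_j$ has at most $PL_0$ elements and every cohort has size at most $2^J$.

Call $t\in W_j$ *good* if it satisfies the second inequality in (11) and cohort $t$ is intact in all $2P$ blocks. By Lemma 4.6(iii), at most $32Pr(j+1)$ times in $W_j$ are not good. Let $t\in I_k$ be good. For every $i<k$, the jump of $U_j$ at the start of $I_k$ gives

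$$s_j(t)\ge c_i+\gamma-\varepsilon_j>c_i+\eta.$$

Applying Lemma 4.6(ii) to blocks $1,\dots,k-1$ in turn, we find that all of cohort $t$ reaches block $k$. Every cohort $t'\le t$ has size at most $U_j(t')\le c_k$. By Lemma 4.6(i), at least $s_j(t)-\eta$ of cohort $t$ leaves through the fuse of block $k$.

First halves have odd indices, so this flow is delayed by $L_{j+1}$ for a first half relative to a second half. Consequently, if $t\in W_{j+1}$ and both $t$ and $t-L_{j+1}$ are good, then

$$s_{j+1}(t)\ge U_{j+1}(t)-2\varepsilon_j-2\eta=U_{j+1}(t)-\varepsilon_{j+1}.$$

Each time that is not good excludes at most one $t\in W_{j+1}$. Moreover, for any $t$, only cohorts $t$ and $t-L_{j+1}$ can contribute to $s_{j+1}(t)$, so $s_{j+1}\le U_{j+1}$. This proves (11) for $j+1$.

Call a time *heavy* for a signal if the signal is at least $H$ at that time. Since $2^J/4-\varepsilon_J\ge H$, the inflow $u_1$ to $z$ has at least $PL_J-32PrJ=32N$ heavy times.

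*5) The collapse.* We define signals $u_2,\dots,u_{N+1}$ recursively. Given $u_k$, let $t^*$ be its first heavy time. Set the $k$-th target block by Lemma 4.6, with $T=\{t^*\}$ and with $u_k(t^*)/2$ in place of $\eta$. Let $u_{k+1}$ be the signal at the main exit when the input is $u_k$ and the exits never die.

Since $u_k(t^*)>H/3+u_k(t^*)/2$, parts (ii) and (iii) of the lemma show that at most $16$ heavy times are lost in this block. Hence each of $u_1,\dots,u_{N+1}$ has a heavy time. This completes the definition of $\tilde C$.

Now consider the actual system $(\mathcal G,\tilde C,\mathcal R,1)$, and suppose that target $k$ never dies. Let $v$ be the entry of its block, or the target itself if $k=N+1$. The node $v$ and the entries of all earlier target blocks have wide paths to this target, so they never die. In particular, $z$ never dies, and $v$ receives exactly $u_k$.

If $k=N+1$, a heavy time overloads the target. If $k\le N$, consider the first heavy time of $u_k$. The side twin receives at least $H/2$ if the link to the main twin is still operational, by our setting, and at least $H$ otherwise. Again the target is overloaded. This contradiction shows that all targets die. Thus all links into $d$ fail, and the system is non-transferring.

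*6) The smaller capacities.* Obtain $C$ from $\tilde C$ by giving capacity zero to the link from the origin to its side twin. Let $\mathbf 0\le\delta\le C$ satisfy $|\delta|<(N+1)(H/3-1)$. Since $N+1\le n_0$ and $H\le n_0$, every wide link keeps a capacity of at least $1$ under $C-\delta$. So does the link leaving some target.

Flow now reaches only the origin, its main twin, and the nodes from $z$ onward. Apart from $d$, each of these nodes is reached by a single path of operational links, so its inflow is at most $1$. Hence the route through the surviving target never fails, and the origin never dies. An overloaded node is either already dead or is a target, which then dies. By Lemma 4.2(b), the system is transferring. Therefore

$$\rho(C)\ge(N+1)(H/3-1)=\Theta(4^JJ^2)=\Theta(n_0^2/\log^2n_0).$$

Let $C'\le C$ be the flow that saturates all the links leaving the targets. By Lemma 4.1, it safely transfers every inflow up to $(N+1)H/3$. Finally, choose the largest $J$ for which $n_0\le n$. Then $n_0=\Theta(n)$, and the theorem follows. ∎

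**Remark:** Under a proper policy, a superlinear loss requires paths of unequal lengths. If $\ell_v=1$ for all $v\ne d$, as in layered networks, Theorem 4.5 holds with $K=n-1$. For the throughput, this order is also unavoidable. Take the target blocks alone, with origin $z$, inflow $1$, and $H=1$. This network has $n=4N+2$ nodes and $\ell_v=1$ for all $v\neq d$. By part 5, every policy collapses for a suitable setting, although smaller capacities safely transfer $(N+1)/3$. Thus, on single-origin networks of this kind, the worst-case throughput ratio of the best proper policy is $\Theta(n)$.

## V. Conclusions and Future Work

We have shown that forks decide whether local routing can make added capacity harmless, among all policies on acyclic networks and among proper policies in general. Without forks, priority routing attains the min-cut resilience. With a fork, each of these policies can lose a factor arbitrarily close to $3/2$ in throughput. On acyclic networks, the worst-case loss of resilience per unit of inflow lies between $\Omega(n^2/\log^2n)$ and $n^2/2$, even for the best proper policy.

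Three questions remain open. The first is to close the logarithmic gap between these bounds. The second is whether properness can be removed from Theorem 4.3 on networks with cycles. The third, raised in [3], is how the picture changes when nodes also observe part of the network downstream.
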